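# The Fourth-Root Law and the Learning Surface of Agnostic Metalearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Metalearning uses many small datasets to choose a representation on which a simple head can be fitted for each new task. In the realizable case, a constant number of samples per task can suffice. The known agnostic guarantees need $\tilde O(\varepsilon^{-2})$ samples per task for excess error $\varepsilon$. We determine the agnostic minimax error up to logarithmic factors. Suppose that the heads induce at most $As^k$ labelings of $s$ sampled points in expectation. With $n$ samples from each of $t\ge n^3$ tasks, the minimax error is
$$\frac1{\sqrt n}\,\min\Big\{1,\Big(\frac{\sqrt A}{\min\{n,\log t\}}\Big)^{1/\max\{k,2\}}\Big\}.$$
In particular, a class of $M$ heads needs $\tilde\Theta(\min\{M^{1/4}/\varepsilon,\varepsilon^{-2}\})$ samples per task in the worst case, and growth exponent $k$ needs $\tilde\Theta(\varepsilon^{-\max\{1,2k/(k+2)\}})$. For halfspaces over $k$-dimensional linear representations, $\tilde O(1/\varepsilon)$ samples per task suffice if and only if $k\le2$. The upper bounds come from a single algorithm that knows neither $A$ nor $k$.

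## 1 Introduction

Shared representations underlie few-shot classification, personalization and multitask learning [2, 4, 11]. In these applications tasks are plentiful, while each task contributes few examples. A task is a distribution $P$ on $\mathcal X\times\{\pm1\}$, drawn from an unknown metadistribution $Q$. Given a class $\mathcal H$ of representations $h:\mathcal X\to\mathcal V$ and a class $\mathcal F$ of heads $f:\mathcal V\to\{\pm1\}$, we consider the problem
$$\min_{h\in\mathcal H}\ R_Q(h):=\mathbb E_{P\sim Q}\ \inf_{f\in\mathcal F}\ \Pr_{(x,y)\sim P}\big[f(h(x))\ne y\big].\tag{1}$$
The learner receives $n$ examples from each of $t$ independent tasks and returns $\hat h\in\mathcal H$.

The infimum in (1) lies between two expectations. Replacing the inner one by a sample average creates a bias of order $n^{-1/2}$, which no number of tasks removes. Aliakbarpour et al. [2] asked for the smallest $n$ that permits metalearning from finitely many tasks. For realizable halfspaces over $k$-dimensional linear representations, they showed that the answer is $k+2$. Their agnostic bound has $n$ of order $\varepsilon^{-2}$. Alon et al. [3] studied the realizable error as a function of $(n,t)$, called the learning surface, and left the agnostic case for future work. This leaves two questions. How many samples per task does agnostic metalearning need, and how many tasks does it cost to use so few?

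We answer both in terms of the growth of the head class. Our contributions are as follows.

1) We give an estimator, Sample Extrapolation (SE), that uses $b$ samples to reproduce the mean of a statistic of about $b^2/D$ samples. It applies to any bounded statistic that is a sum of functions of $D$ counts each.

2) We combine SE with chaining to obtain a metalearner, CSE, that attains the rate in the abstract. For every fixed VC dimension, it needs polynomially fewer than $\varepsilon^{-2}$ samples per task.

3) We prove a lower bound that matches this rate for every growth exponent $k$. It remains valid with unlimited tasks.

4) For halfspaces over linear representations, we match the upper bound for all large $t$ when $k\le2$, and up to $t=e^{\sqrt n}$ for every $k$. For $k\ge3$, polynomially more than $1/\varepsilon$ samples per task are necessary.

## 2 Related Work

### 2.1 Metalearning with Few Samples per Task

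Baxter [4] introduced objective (1), and Maurer et al. [11] bounded its excess risk using Gaussian complexities. Both analyze empirical risk minimization and incur the $n^{-1/2}$ bias. The agnostic theorem of [2] takes $n=O((\mathrm{VC}(\mathcal F)+\log(1/\varepsilon))/\varepsilon^2)$. The constant-sample results of [2, 3] use small certificates of non-realizability. Such certificates detect nonzero error, but they do not compare two representations that both have nonzero error.

### 2.2 Polynomial Methods

Tian et al. [19] and Vinayak et al. [21] estimate a population of $t$ coin biases from $n$ tosses each, with Wasserstein rates $1/n$ and $1/\sqrt{n\log t}$. This is the one-dimensional analogue of our problem. The analytic continuation behind SE is adapted from lossy population recovery [12, 15], in particular from the three-lines argument of Polyanskiy, Suresh and Wu [15]. A related extrapolation predicts the number of unseen species [14].

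We also use ideas from approximate degree. The OR of $M$ bits has approximate degree $\Theta(\sqrt M)$ [13], and Špalek [18] gave an explicit dual witness. Our polynomial on trees imitates the recursive amplitude amplification of Aaronson and Ambainis [1]. Our priors combine moment matching [7] with composition and truncation of dual witnesses, as used by Bun, Kothari and Thaler [6]. The exponent $1/4$ arises from two successive square roots, as does the exponent $3/4$ for surjectivity [6, 17].

## 3 Preliminary

Let $\mathcal Z=\mathcal V\times\{\pm1\}$ and $\mathrm{err}_f(v,y)=\mathbf 1\{f(v)\ne y\}$. For a distribution $P$ on $\mathcal Z$, write $Pg=\int g\,dP$ and
$$\mathrm{opt}(P)=\inf_f P\,\mathrm{err}_f,\qquad \mathrm{adv}(P)=1-2\,\mathrm{opt}(P)=\sup_f\mathbb E_P[yf(v)].$$
The excess error of $h$ is $\mathrm{exc}_Q(h)=R_Q(h)-\inf_{\mathcal H}R_Q$. The law of one task's sample is $Q^{(n)}=\int P^{\otimes n}dQ$. For a measure, $\|\cdot\|$ is the total mass of its absolute value. For $t\ge2$, put
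$$\Lambda=\min\{n,\lceil\ln t\rceil\},\qquad \kappa=\max\{k,2\},\qquad \Psi=\frac1{\sqrt n}\min\Big\{1,\Big(\frac{\sqrt A}{\Lambda}\Big)^{1/\kappa}\Big\}.$$
Constants $c,C$, and the meaning of "large $n$", depend only on $k$. Tildes hide such constants and fixed powers of $\log(An)$, or of $\log(A/\varepsilon)$ in statements about $\varepsilon$.

**Table 1.** Samples per task needed for excess error $\varepsilon$ from finitely many tasks, up to logarithms. The first three rows are worst cases over head classes.

| Heads | Previous upper bound [2] | Our upper bound | Our lower bound |
|---|---|---|---|
| $M\le\varepsilon^{-4}$ heads | $\varepsilon^{-2}$ | $M^{1/4}/\varepsilon$ | $M^{1/4}/\varepsilon$ |
| Growth $O(s^k)$, $k\le2$ | $\varepsilon^{-2}$ | $1/\varepsilon$ | $1/\varepsilon$ |
| Growth $O(s^k)$, $k>2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2k/(k+2)}$ | $\varepsilon^{-2k/(k+2)}$ |
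| Halfspaces, $k\le2$ | $\varepsilon^{-2}$ | $1/\varepsilon$ | $1/\varepsilon$ |
| Halfspaces, $k\ge3$ | $\varepsilon^{-2}$ | $\varepsilon^{-2k/(k+2)}$ | $\varepsilon^{-3k/(2k+2)}$ |

### 3.1 Assumptions

**Assumption 3.1** (Measurability). The class $\mathcal F$ is countable or consists of all affine halfspaces of $\mathbb R^k$. All heads and representations are measurable.

**Assumption 3.2** (Growth). There are reals $A\ge1$ and $k\ge0$ such that, for all $h\in\mathcal H$ and $s\ge1$,
$$\mathbb E_{Q^{(s)}}\big|\{(f(h(x_1)),\dots,f(h(x_s))):f\in\mathcal F\}\big|\le As^k.$$

This is the expected number of labelings from Vapnik–Chervonenkis theory [20]. The assumption holds for every $Q$ with $(A,k)=(M,0)$ for $M$ heads. It holds with $A=2^k$ for VC dimension $k$, and with $A=2$ for halfspaces of $\mathbb R^k$ [8]. We assume nothing about label noise or margins.

## 4 Proposed Algorithms

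We first present the extrapolation step and then the metalearner built on it. All proofs are in the appendices.

### 4.1 Sample Extrapolation (SE)

Fix a measurable map $g:\mathcal Z\to\mathbb Z^M$ and integers $B\ge2$ and $D\ge1$. Let $V$ be the space of functions $\mathbb Z_B^M\to\mathbb C$ that are sums of functions of at most $D$ coordinates. Each $G\in V$ has a Fourier expansion
$$G(x)=\sum_\omega\hat G(\omega)e^{2\pi\mathrm i\langle\omega,x\rangle/B},$$
in which every $\omega$ has at most $D$ nonzero entries. There are at most $e^W$ such $\omega$, where $W=D\ln(MB)$.

> **Algorithm 1: SE**
>
> **Input:** samples $z_1,\dots,z_b$, a ratio $r\ge1$, and $G\in V$.
>
> 1. Let $p_j=\Pr[\mathrm{Poisson}(b/8)=j]$.
> 2. If $r=1$, return $\sum_{j=0}^b p_j\,G\big(\sum_{i\le j}g(z_i)\bmod B\big)$.
> 3. Otherwise, for each $\omega$ set $\psi=e^{2\pi\mathrm i\langle\omega,g\rangle/B}-1$ and $\psi_\zeta=\psi/(1-\zeta\psi)$, and compute
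> $$K_\omega=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,\zeta=r/2}\frac{e^{8W\zeta}}{\zeta(1+2\zeta)}\sum_{j=0}^bp_j\prod_{i\le j}\big(1+r\psi_\zeta(z_i)\big)\,d\zeta .$$
>
> **Output:** $\mathrm{SE}(G)=\sum_\omega\hat G(\omega)K_\omega$.

**Theorem 4.1.** Let $z_1,\dots,z_b$ be i.i.d. from any $P$. Let $X$ be the sum of $g$, modulo $B$, over a $\mathrm{Poisson}(rb/8)$ number of samples from $P$. The map $G\mapsto\mathrm{SE}(G)$ is linear on $V$, and for $r>1$,
$$|\mathrm{SE}(G)|\le e^{5Wr}\|G\|_\infty,\qquad |\mathbb E\,\mathrm{SE}(G)-\mathbb EG(X)|\le\big(e^{-W}+e^{5Wr-b}\big)\|G\|_\infty .$$
For $r=1$, the two factors can be replaced by $1$ and $e^{-b}$.

**Remark 4.2.** When $b>10W$, the choice $r=b/(10W)$ imitates about $b^2/(80W)$ samples. The price is a large range, which averaging over tasks absorbs. The minimum of $M$ empirical errors can be approximated with $W=\tilde O(\sqrt M)$. Setting $b^2/\sqrt M\approx\varepsilon^{-2}$ explains the fourth-root law.

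### 4.2 Chained Sample Extrapolation (CSE)

For a general class we arrange the heads in a tree. Deep levels have many nodes, but their increments have small variance. We therefore extrapolate each level by a different ratio.

> **Algorithm 2: CSE**
>
> **Input:** $t$ tasks with $n$ samples each. Set $L=\lfloor\log_2n\rfloor$, $b=\lfloor n/(2L)\rfloor$ and $B=2n^2+1$.
>
> For each $h\in\mathcal H$ and each task, apply $h$ to the sample and compute $T_h$ as follows.
>
> 1. Set aside $2^{L-1}$ pilot points and $L$ further disjoint batches of size $b$.
> 2. For $\ell=1,\dots,L$, partition $\mathcal F$ by its labelings of the first $2^{\ell-1}$ pilot points. The $M_\ell$ cells form level $\ell$ of a tree with root $\mathcal F$.
> 3. Choose a head $f_\nu$ in each cell $\nu$, using only the pilot. Set $g_\nu=\mathrm{err}_{f_\nu}$ at level 1, and $g_\nu=\mathrm{err}_{f_\nu}-\mathrm{err}_{f_{\mathrm{parent}(\nu)}}$ at deeper levels.
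> 4. Take $G$ and $D_\ell$ from Lemma B.1. Set
> $$W_\ell=D_\ell\ln(M_\ell B),\qquad r_\ell=\max\{1,\Lambda/(40LW_\ell)\},\qquad m_\ell=r_\ell b/8.$$
> 5. Regard $G$ as a function on $\prod_\ell\mathbb Z_B^{M_\ell}$ by substituting $a_\nu=X_\nu/m_\ell$, with residues $X_\nu\in[-n^2,n^2]$.
> 6. Let $\mathrm{SE}_\ell$ be Algorithm 1 on batch $\ell$, with ratio $r_\ell$ and the functions $g_\nu$ of level $\ell$. Set $T_h=\mathrm{Re}\,(\mathrm{SE}_1\otimes\dots\otimes\mathrm{SE}_L)(G)$.
>
> **Output:** an $\hat h$ minimizing the average of $T_h$ over tasks.

For countable $\mathcal F$, we take $f_\nu$ to be the first member of $\nu$. For halfspaces, we take the minimum-norm coefficient vector that realizes the labeling with functional margin at least one.

**Theorem 4.3.** Under Assumptions 3.1 and 3.2, for large $n$ and every $h$,
$$|T_h|\le e^{\Lambda/8},\qquad|\mathbb ET_h-R_Q(h)|\le\tilde O(\Psi).$$

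**Corollary 4.4.** CSE satisfies
$$\mathbb E\,\mathrm{exc}_Q(\hat h)\le\tilde O(\Psi)+Ct^{-3/8}\sqrt{\mathfrak h}.$$
Here $\mathfrak h=\log(2|\mathcal H|)$ for finite $\mathcal H$. For halfspaces over all linear maps $\mathbb R^d\to\mathbb R^k$, it is $\mathfrak h=d\log(nt)$.

**Remark 4.5.** Since $\Psi\ge1/n$, the second term is negligible once $t\ge(n\log(2|\mathcal H|))^3$ in the finite case, or $t\ge(nd)^3$ in the linear case.

## 5 Lower Bounds

The results of this section apply to every learner, possibly randomized, whose output lies in $\mathcal H$.

### 5.1 Classes of Polynomial Growth

**Theorem 5.1.** Let $k\ge0$, $A\ge164$ and $t\ge2$, and let $n$ be large. There are a finite class $\mathcal F$ and a class $\mathcal H$ of two representations with the following property. Every learner has expected excess error $\tilde\Omega(\Psi)$ on some $Q$ satisfying Assumption 3.2. If $k\le2$, then $|\mathcal F|\le A$.

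**Corollary 5.2.** For $A\ge164$, $|\mathcal H|=2$ and $t\ge n^3$, the worst-case minimax excess error under Assumption 3.2 is $\tilde\Theta(\Psi)$. The least $n$ that guarantees excess error $\varepsilon$ from finitely many tasks, for all finite $\mathcal H$, is
$$\tilde\Theta\Big(\min\big\{\varepsilon^{-2},\ A^{1/(\kappa+2)}\varepsilon^{-2\kappa/(\kappa+2)}\big\}\Big).$$

The first claim combines Corollary 4.4 with Theorem 5.1. The second follows by solving $\Psi=\varepsilon$ with $\Lambda=n$.

**Remark 5.3.** For $M\le n^2$ heads, the learning surface has three regimes, up to logarithms. The error stays at $n^{-1/2}$ until $\log t$ reaches $\sqrt M$. It then decreases as $M^{1/4}/\sqrt{n\log t}$. Once $\log t$ reaches $n$, it stays at $M^{1/4}/n$.

### 5.2 Halfspaces over Linear Representations

**Theorem 5.4.** Let $k\ge1$ and $d\ge k+1$. Let $\mathcal H$ consist of all linear maps $\mathbb R^d\to\mathbb R^k$, and $\mathcal F$ of all affine halfspaces. For large $n$ and $t\ge2$, every learner has, on some $Q$, expected excess error at least
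$$\begin{cases}\tilde\Omega\big((n\Lambda)^{-1/2}\big),&k\le2,\\ \tilde\Omega\big(n^{-1/2}\Lambda^{-1/k}\big),&k\ge3,\ \Lambda\le\sqrt n,\\ \tilde\Omega\big((n\Lambda)^{-(k+1)/(3k)}\big),&k\ge3,\ \Lambda>\sqrt n.\end{cases}$$

**Remark 5.5.** The first two cases match Corollary 4.4 for $t\ge(nd)^3$. Taking $\Lambda=n$ gives the last two rows of Table 1. Thus $\tilde\Theta(1/\varepsilon)$ samples per task are necessary and sufficient for $k\le2$, while $k=3$ already requires $\tilde\Omega(\varepsilon^{-9/8})$.

## 6 Conclusion

We determined the learning surface of agnostic metalearning under polynomial growth, up to logarithmic factors. Additional tasks can replace samples within tasks, at an exchange rate governed by $\log t$, until $t$ is exponential in $n$. The resulting thresholds are $M^{1/4}/\varepsilon$ for $M\le\varepsilon^{-4}$ heads and $\varepsilon^{-\max\{1,2k/(k+2)\}}$ for growth exponent $k$.

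**Limitation.** For $k>2$, the instance in Theorem 5.1 has expected growth $O(As^k)$, but its VC dimension need not be bounded. For halfspaces with $k\ge3$ and $t>e^{\sqrt n}$, our bounds do not match, and the exact exponent remains open. We make no claim of computational efficiency.

## A Supplementary Material

Throughout the appendices, $n$ is large.

### A.1 Basic Lemmas

**Lemma A.1** (after [18]). For every integer $D\ge1$, there are distributions $\tau_0,\tau_1$ on $\{0,\dots,40D^2\}$ with equal moments up to order $D$, such that $\tau_0(0)\ge0.9$ and $\tau_1(0)=0$.

*Proof.* On the $D+2$ nodes $\{0,1\}\cup\{40i^2:1\le i\le D\}$, take weights $w_x\propto\prod_{x'\ne x}(x-x')^{-1}$, scaled so that $w_0=1$. These divided-difference weights annihilate polynomials of degree at most $D$. We have $w_1<0$ and
$$|w_{40i^2}|=\frac1{40i^2-1}\cdot\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le\frac2{39i^2}.$$
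The positive weights therefore sum to less than $1.1$. Let $\tau_0$ and $\tau_1$ be the normalized positive and negative parts. ∎

**Lemma A.2.** Suppose that $\|Q_0^{(n)}-Q_1^{(n)}\|\le5n^{-\Lambda}$, and that $\mathrm{exc}_{Q_0}(h)+\mathrm{exc}_{Q_1}(h)\ge\Delta$ for all $h$. Then there are metadistributions $Q_0',Q_1'$ such that every learner has expected excess error at least $\Delta/4-2e^{-n}$ on one of them. Each $Q_i'$ is $Q_i$ mixed with weight at most $e^{-n}$ of other tasks.

*Proof.* If $\Lambda<n$, then $t\le e^\Lambda$. The two laws of the whole dataset thus have total variation distance at most $1/2$. The two expected excess errors sum to at least $\Delta/2$, and we take $Q_i'=Q_i$.

If $\Lambda=n$, we use a signed de Finetti representation (cf. [10]). By polarization, the symmetrization of $\delta_{z_1}\otimes\dots\otimes\delta_{z_n}$ equals
$$\frac1{n!}\sum_{\emptyset\ne I\subseteq[n]}(-1)^{n-|I|}\,|I|^n\,U_I^{\otimes n},$$
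where $U_I$ is the empirical distribution of $(z_i)_{i\in I}$. The coefficients have total absolute value at most $(2e)^n$.

Integrate this identity against the symmetric measure $Q_0^{(n)}-Q_1^{(n)}$. We obtain a signed measure $\Xi$ on tasks with $\Xi^{(n)}=Q_0^{(n)}-Q_1^{(n)}$. It has total mass zero, and $p:=\|\Xi\|/2\le5(2e/n)^n\le e^{-n}$. Set
$$Q_0'=\frac{Q_0+\Xi_-}{1+p},\qquad Q_1'=\frac{Q_1+\Xi_+}{1+p}.$$
These generate identically distributed data for every $t$. Each excess error has changed by at most $2p$, so the two expected excess errors sum to at least $\Delta-4p$. ∎

## B Proof of the SE and CSE Algorithms

### B.1 Proofs of the Intermediate Lemmas

Consider an ordered rooted tree with all leaves at level $L$ and with $M_\ell$ nodes at level $\ell$. Each non-root node carries a variable $a_\nu$. Let $\mathrm{val}(a)$ be the smallest root-to-leaf sum, clipped to $[0,1]$.

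**Lemma B.1.** Put $j_\ell=\lceil\log_4M_\ell\rceil$ and
$$D_\ell=2^{j_\ell}\big\lceil e^2(j_L+2)(L+1)\ln n\big\rceil.$$
There is a function $G$ with values in $[0,1]$, determined by the tree, such that $|G-\mathrm{val}|\le2/n$. For each $\ell$, it is a sum of functions that each depend on at most $D_\ell$ variables of level $\ell$.

*Proof.* We first pack the leaves into complete 4-ary trees. A block of level $L$ is a single leaf. For a node $\nu$ of level $\ell<L$, split the level-$(\ell+1)$ blocks below $\nu$, in order, into groups of $4^{j_{\ell+1}-j_\ell}$. Pad the last group with empty blocks. Join each group by a complete 4-ary tree of depth $j_{\ell+1}-j_\ell$, and call the result a block of level $\ell$.

The number $N_\ell$ of nonempty level-$\ell$ blocks satisfies
$$N_\ell4^{-j_\ell}\le1+N_{\ell+1}4^{-j_{\ell+1}},\qquad N_L4^{-j_L}\le1.$$
Hence $N_0\le L+1$. Each level-0 block has depth $j_L$, and its level-$\ell$ blocks sit at depth $j_\ell$.

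Fix $i\in[n]$ and let $\eta=1/(j_L+2)$. Call a leaf marked if its path sum is less than $i/n$. Give marked leaves the value $\eta$. Give other leaves and empty blocks the value $0$. Give each internal 4-ary node the value $4(1-\eta)x(1-x)$, where $x$ is the average value of its children. All values lie in $[0,1-\eta]$, and a node with no marked leaf below it has value $0$.

Suppose some child has value at least $u$, where $u\le\eta$. Then $x\in[u/4,1-u/4]$, so the parent has value at least $(1-\eta)^2u$. Let $p_i$ be the average value of the level-0 blocks. If any leaf is marked, then
$$p_i\ge\frac{\eta(1-\eta)^{2j_L}}{L+1}\ge\beta:=\frac{\eta}{e^2(L+1)}.$$
Thus $(1-p_i)^{\lceil\beta^{-1}\ln n\rceil}$ is within $1/n$ of the indicator that no leaf is marked. Define $G$ as the average of these functions over $i\in[n]$. Then $|G-\mathrm{val}|\le2/n$.

The value of a level-$\ell$ block depends on only one variable of level $\ell$. Each $p_i$ is a polynomial of degree at most $2^{j_\ell}$ in these values. Expanding $G$ into monomials proves the last claim. ∎

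**Lemma B.2.** Fix $h$, identify each task $P$ with its image under $h$, and let $\lambda=\ln(An)$. With probability at least $1-5L/n$ over the task and its pilot, both of the following hold:

- $M_L\le An^{k+1}$.
- Any two heads in the same level-$\ell$ cell disagree with $P$-probability at most $C\lambda2^{-\ell}$.

*Proof.* Let $K=An^{k+1}$. By Markov's inequality, a sample of at most $n$ points has more than $K$ labelings with probability at most $1/n$. This gives the first claim.

For the second we use double sampling [20]. Let $s=2^{\ell-1}$ and $\eta=C\lambda/s$, with $s\eta\ge8$. Suppose two heads agree on the first $s$ points but disagree with probability greater than $\eta$. By Chebyshev's inequality, with probability at least $1/2$ they disagree on at least $s\eta/2$ of $s$ fresh points.

Now swap corresponding original and fresh points at random. For a fixed pair of labelings, all these disagreements land in the fresh half with probability at most $2^{-s\eta/2}$. The failure probability at level $\ell$ is therefore at most
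$$2\big(1/n+K^22^{-s\eta/2}\big)\le4/n.$$
Sum over $\ell$. ∎

### B.2 Proof of Theorem 4.1

Linearity is immediate. We have $\Pr[\mathrm{Poisson}(b/8)>b]\le(e/8)^b\le e^{-b}$, which settles the case $r=1$.

Let $r>1$ and $m=rb/8$, and fix $\omega$. For complex $u\ne0$ and real $\rho>0$,
$$|1+\rho u|\le1\iff\mathrm{Re}(-1/u)\ge\rho/2.\tag{2}$$
Wherever $\psi\ne0$, we have $|1+\psi|=1$ and $-1/\psi_\zeta=-1/\psi+\zeta$. Hence
$$\mathrm{Re}(-1/\psi_\zeta)\ge\tfrac12+\mathrm{Re}\,\zeta.\tag{3}$$
On the half-plane $\mathrm{Re}\,\zeta>-1/2$, the function $\psi_\zeta$ is therefore locally uniformly bounded and has nonpositive real part. So $\Phi(\zeta)=\exp(mP\psi_\zeta)$ is analytic there, with $|\Phi|\le1$. The Poisson generating function gives $\Phi(0)=\mathbb Ee^{2\pi\mathrm i\langle\omega,X\rangle/B}$.

Let $H(\zeta)=e^{8W\zeta}/(\zeta(1+2\zeta))$. On the line $\mathrm{Re}\,\zeta=-1/4$ we have $|\zeta(1+2\zeta)|=2|\zeta|^2$. On the line $\mathrm{Re}\,\zeta=r/2$ we have $|\zeta(1+2\zeta)|\ge2|\zeta|^2$. Consequently,
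$$\frac1{2\pi}\int_{\mathrm{Re}\,\zeta=-1/4}|H|\,|d\zeta|=e^{-2W},\qquad\frac1{2\pi}\int_{\mathrm{Re}\,\zeta=r/2}|H|\,|d\zeta|\le e^{4Wr}.$$
Between the two lines, $H\Phi$ decays quadratically and has a single pole, with residue $\Phi(0)$. Therefore
$$\Big|\Phi(0)-\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,\zeta=r/2}H\Phi\,d\zeta\Big|\le e^{-2W}.$$

On the right-hand line, (2) and (3) give $|1+r\psi_\zeta|\le1$. Moreover,
$$\Phi(\zeta)=\sum_{j\ge0}p_j\,(1+rP\psi_\zeta)^j.$$
The truncated sum in Algorithm 1 thus has modulus at most $1$, and its expectation is within $e^{-b}$ of $\Phi(\zeta)$. It follows that
$$|K_\omega|\le e^{4Wr},\qquad|\mathbb EK_\omega-\Phi(0)|\le e^{-2W}+e^{4Wr-b}.$$
Sum over at most $e^W$ frequencies, using $|\hat G(\omega)|\le\|G\|_\infty$. ∎

### B.3 Proof of Theorem 4.3

**Extrapolation error.** Condition on the task $P$ and the pilot. Let $V_\ell$ be the space of Section 4.1 for level $\ell$, with the supremum norm. By Lemma B.1, every frequency of $G$ has at most $D_\ell$ nonzero entries at level $\ell$. Thus $G\in V_1\otimes\dots\otimes V_L$. Applying linear functionals $\phi_\ell$ on $V_\ell$ one at a time shows that
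$$|(\phi_1\otimes\dots\otimes\phi_L)(G)|\le\|G\|_\infty\prod_\ell\|\phi_\ell\|.\tag{4}$$

If $r_\ell>1$, then $5W_\ell r_\ell=\Lambda/(8L)\le b/2$. In either case Theorem 4.1 gives $\|\mathrm{SE}_\ell\|\le e^{\Lambda/(8L)}$. By (4), $|T_h|\le e^{\Lambda/8}$.

Let $X^1,\dots,X^L$ be independent count vectors, where $X^\ell$ comes from $\mathrm{Poisson}(m_\ell)$ samples. By Theorem 4.1, the functional $\mathbb E\,\mathrm{SE}_\ell$ differs from expectation over $X^\ell$ by a functional of norm at most $1/B+e^{-b/2}\le n^{-2}$. The batches are independent. Expanding the tensor product and applying (4) gives
$$\big|\mathbb E[T_h\mid P,\text{pilot}]-\mathbb EG(X^1,\dots,X^L)\big|\le(1+n^{-2})^L-1\le1/n.\tag{5}$$
This holds for every pilot. Since $G\in[0,1]$, failure of the event in Lemma B.2 contributes only $O(L/n)$ to the bias.

**Chaining error.** Assume that event. Then $|g_\nu|\le1$, and $Pg_\nu^2\le C\lambda2^{-\ell}$ at level $\ell$. Since $m_\ell\le n^2/8$, reduction modulo $B$ changes no count, except with probability at most $Le^{-n^2}$.

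Apply Bernstein's inequality for Poisson sums, with a union bound over at most $LAn^{k+1}$ nodes. With probability at least $1-1/n$, all nodes satisfy
$$|a_\nu-Pg_\nu|\le C\lambda\big((m_\ell2^\ell)^{-1/2}+m_\ell^{-1}\big).$$
On the same event of Lemma B.2 we have $W_\ell=\tilde O(\sqrt{M_\ell})$, so
$$m_\ell^{-1}=\tilde O\big(n^{-1}\min\{1,\sqrt{M_\ell}/\Lambda\}\big).$$
Along a path, the means $Pg_\nu$ sum to the error of the leaf's head. The smallest such error is within $C\lambda/n$ of $\mathrm{opt}(P)$. Together with Lemma B.1 and (5), this yields
$$|\mathbb ET_h-R_Q(h)|\le\tilde O\Big(\frac1n+\sum_{\ell=1}^L\frac{\mathbb E\min\{1,(\sqrt{M_\ell}/\Lambda)^{1/2}\}}{\sqrt{n2^\ell}}\Big).$$

Each summand is at most $n^{-1/2}$. Also $\min\{1,x^{1/2}\}\le x^{1/\kappa}$, and Jensen's inequality gives
$$\mathbb EM_\ell^{1/(2\kappa)}\le(A2^{\ell k})^{1/(2\kappa)}\le A^{1/(2\kappa)}2^{\ell/2}.$$
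Hence each summand is at most $\Psi$. ∎

### B.4 Proof of Corollary 4.4

Suppose that, on any $t$ task samples, the vector of values of $T_h$ takes at most $N$ values as $h$ varies. By symmetrization and the finite maximal inequality [5], the expected uniform deviation of the averages from their means is at most
$$Ce^{\Lambda/8}\sqrt{\log(2N)/t}\le Ct^{-3/8}\sqrt{\log(2N)}.$$
The excess error is at most twice the sum of the uniform deviation and the bias. For finite $\mathcal H$, take $N=|\mathcal H|$.

For linear representations, write $\tilde v_i=(1,h(x_i))$. The head chosen for a labeling $\sigma$ minimizes $\|w\|$ subject to $\sigma_i\langle w,\tilde v_i\rangle\ge1$. By the KKT conditions and Carathéodory's theorem,
$$w=\sum_{i\in I}\alpha_i\tilde v_i,\qquad\alpha=\Gamma_I^{-1}\sigma_I,\qquad\sigma_i\alpha_i\ge0,$$
where $|I|\le k+1$ and $\Gamma_I$ is the nonsingular Gram matrix of $(\tilde v_i)_{i\in I}$. Conversely, every feasible vector of this form is the minimizer.

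Consider the signs of $\det\Gamma_I$, $\alpha_i$, $\langle w,\tilde v_j\rangle$ and $\langle w,\tilde v_j\rangle\pm1$, over all $(I,\sigma_I)$ and all $j\le n$. They determine the tree, ordered lexicographically by labelings, and all predictions of its heads on the sample. They therefore determine $T_h$.

After clearing denominators, these are signs of $Ctn^{k+2}$ polynomials of degree at most $C$ in the $dk$ entries of $h$. By Warren's bound in the form of [9], $N'$ polynomials of degree $D'$ in $p$ variables have at most $(8eD'N')^p$ sign patterns. Hence $\log N\le Cd\log(nt)$. ∎

## C Proof of the Lower Bounds

Fix an integer $1\le D\le\Lambda$, to be chosen later, and set
$$M=40D^2,\quad q=\Big\lceil\frac{3\Lambda\ln n}D\Big\rceil,\quad J=\lceil\ln n\rceil,\quad\sigma=\frac1{\sqrt n\,\ln n},\quad\bar r=2\sigma\sqrt q,\quad\gamma=\frac\sigma{40J^2\sqrt q}.$$
Then $\ln M\le q\le n^2$ and $e^{-qD}\le n^{-\Lambda}$. Also
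$$\gamma=\tilde\Omega\big(\sqrt{D/(n\Lambda)}\big).\tag{6}$$

### C.1 Proofs of the Intermediate Lemmas

**Lemma C.1.** There are distributions $\mu_0,\mu_1$ on $[-\bar r,\bar r]$ such that:

(a) $\mu_0((0,\infty))\le n^{-4}$ and $\mu_1(\{\gamma\})\ge0.8$.

(b) $\int e^{x^2/(8\sigma^2)}d\mu_i\le e^{1/q}$ for $i=0,1$.

(c) $|\int F\,d(\mu_1-\mu_0)|\le e^{-2q}$ for every entire $F$ with $|F(\zeta)|\le e^{n|\zeta|^2}$.

*Proof.* Let $H_j$ be the orthonormal Hermite polynomials for $N(0,\sigma^2)$. Let $\varpi$ be the corresponding Gauss quadrature measure with $q+1$ nodes. We use the following classical facts [22].

- $|H_j(x)|\le1.09\,e^{x^2/(4\sigma^2)}$ and $H_j'=\sqrt j\,H_{j-1}/\sigma$.
- The measure $\varpi$ is exact up to degree $2q+1$. By the quadrature remainder formula, its even moments are at most the Gaussian ones.
- Its nodes are the eigenvalues of the Jacobi matrix with off-diagonal entries $\sigma\sqrt1,\dots,\sigma\sqrt q$. They therefore lie in $[-\bar r,\bar r]$.

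Apply Lemma A.1 with $J$ in place of $D$. Let $\bar\mu_1$ and $\bar\mu_0$ be the images of $\tau_0$ and $\tau_1$, respectively, under $x\mapsto\gamma(1-x)$. They share $J$ moments and are supported on $|x|\le\sigma/\sqrt q$. Also $\bar\mu_1(\{\gamma\})\ge0.9$ and $\bar\mu_0((0,\infty))=0$.

Put $c_j=\int H_j\,d(\bar\mu_1-\bar\mu_0)$. For $j\le q$, Taylor's theorem gives
$$|c_j|\le2\cdot\frac{(\sigma/\sqrt q)^J}{J!}\cdot\Big(\frac{\sqrt q}\sigma\Big)^J\cdot1.09\,e^{1/4}\le\frac3{J!}.$$
The signed measure $\xi=(\sum_{j=1}^qc_jH_j)\,\varpi$ has mass zero and the same first $q$ moments as $\bar\mu_1-\bar\mu_0$. Its density has $L_2(\varpi)$ norm at most $3\sqrt q/J!\le n^{-4}$. Define
$$\mu_1=\frac{\bar\mu_1+\xi_-}{1+\|\xi\|/2},\qquad\mu_0=\frac{\bar\mu_0+\xi_+}{1+\|\xi\|/2}.$$
These distributions share $q$ moments and satisfy (a). By Cauchy–Schwarz and the bound on even moments, the integral in (b) is at most $e^{1/(8q)}+2^{1/4}n^{-4}\le e^{1/q}$.

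For (c), Cauchy's estimate bounds the $j$-th Taylor coefficient of $F$ by $(2en/j)^{j/2}$. Only terms with $j>q$ contribute. Their total is at most
$$2\sum_{j>q}(2en\bar r^2/j)^{j/2}\le2\sum_{j>q}(8en\sigma^2)^{j/2}\le e^{-2q}.\qquad∎$$

A *model with slope $a>0$* is a family of complex measures $P_\vartheta$ on $\mathcal Z$ that is polynomial in $\vartheta=(\vartheta_0,\dots,\vartheta_M)\in\mathbb C^{M+1}$. It comes with a weight $\chi$ of one of two types:

- Type I: $\chi\equiv1$.
- Type II: $\chi(\theta)=\max\{1,\|\theta\|^2\}$. In this case we also require $M\le nq$.

For all real $\theta\in[-\bar r,\bar r]^{M+1}$ with $\theta_0\ge0$, a model must satisfy two conditions.

**(M1)** $\|P_{\theta+\zeta}\|\le\chi(\theta)e^{\|\zeta\|^2}$ for every complex $\zeta$ whose support is disjoint from that of $\theta$.

**(M2)** If $\chi(\theta)=1$, then $P_\theta$ is a probability distribution, and $\mathrm{adv}(P_\theta)=c_*+a\max_j\theta_j$ for a constant $c_*$.

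**Lemma C.2.** Every model admits priors $\pi_0,\pi_1$ on the distributions in (M2) such that, with $\alpha_i=\mathbb E_{\pi_i}\mathrm{adv}(P)$,
$$|\alpha_0-\alpha_1|\ge a\gamma/4,\qquad\|\pi_0^{(n)}-\pi_1^{(n)}\|\le5n^{-\Lambda}.$$

*Proof.* **Construction.** Draw $x\in\{0,1\}^M$ uniformly given its Hamming weight, where the weight has the law $\tau_i$ of Lemma A.1. Then draw $\theta_j\sim\mu_{x_j}$ independently for $1\le j\le M$. Call the resulting law $\bar\pi_i$. The coordinate $\theta_0\in\{0,\gamma\}$ will be fixed below.

In type I, let $\pi_i=\bar\pi_i$. In type II, let $\pi_i$ be $\bar\pi_i$ conditioned on $Y:=\sum_{j\ge1}\theta_j^2\le1/2$, which implies $\chi=1$. Since $\chi\le e^Y$, Lemma C.1(b) gives
$$\mathbb E\big[\chi^n\mathbf 1\{Y>1/2\}\big]\le\exp\Big(\frac Mq-\frac12\Big(\frac1{8\sigma^2}-n\Big)\Big)\le n^{-n}.\tag{7}$$
This bound holds under any product of copies of $\mu_0$, $\mu_1$ and the point mass at zero. In particular, $\mathbb E\chi^n\le2$ under such products, in both types.

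**Separation.** Let $\theta_*=\max_{j\ge1}\theta_j$. By Lemma C.1(a),
$$\bar\pi_0(\theta_*\le0)\ge0.8,\qquad\bar\pi_1(\theta_*\ge\gamma)\ge0.8.$$
The function $\max\{\gamma,\theta_*\}-\max\{0,\theta_*\}$ takes values in $[0,\gamma]$. It equals $\gamma$ on the first event and $0$ on the second. Its two means differ by at least $0.6\gamma$, and by at least $\gamma/2$ after conditioning. So for one choice of $\theta_0\in\{0,\gamma\}$, the two means of $\max_{j\ge0}\theta_j$ differ by at least $\gamma/4$. Fix that choice.

**Indistinguishability.** For a test function $|T|\le1$, let $F(\vartheta)=\int T\,dP_\vartheta^{\otimes n}$. Expanding $\mu_{x_j}=\mu_0+x_j(\mu_1-\mu_0)$ gives
$$\bar\pi_1-\bar\pi_0=\sum_{I\subseteq[M]}c_I\,(\mu_1-\mu_0)^{\otimes I}\otimes\mu_0^{\otimes([M]\setminus I)},\qquad|c_I|\le1.$$
Here $c_I$ is the difference of the two means of $\prod_{j\in I}x_j$. Given the Hamming weight, that mean is a polynomial of degree $|I|$ in the weight. Hence $c_I=0$ for $|I|\le D$.

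Fix the coordinates outside $I$, and let $\theta$ be the resulting vector with zeros on $I$. By (M1),
$$|F(\theta+\zeta)|\le\chi(\theta)^n\prod_{j\in I}e^{n|\zeta_j|^2}$$
for $\zeta$ supported on $I$. Apply Lemma C.1(c) to the coordinates of $I$ in turn, and then average over the others. The term indexed by $I$ contributes at most $2e^{-2q|I|}$. Since $M\le e^q$,
$$\Big|\int F\,d(\bar\pi_1-\bar\pi_0)\Big|\le2\sum_{s>D}(Me^{-2q})^s\le e^{-qD}\le n^{-\Lambda}.$$
By (7), conditioning changes each of the two integrals by at most $2n^{-n}$. ∎

**Lemma C.3.** Suppose $M\le nq$. Halfspaces of $\mathbb R^k$ admit a type II model with slope $a\ge cD^{-1/k}$. For $w=(w_0,\dots,w_k)\in S^k$, write $f_w(v)=\mathrm{sgn}(w_0+\sum_{i\ge1}w_iv_i)$. Every distribution in (M2) satisfies
$$\mathbb E[yf_w(v)]=0\quad\text{whenever }|w_1|\le1/2.\tag{8}$$

*Proof.* **Inverting correlations.** Let $g$ be uniform on the hemisphere $\{g\in S^k:g_0>0\}$, and set $v=(g_1,\dots,g_k)/g_0$. For odd $\rho\in L_2(S^k)$, define the continuous function
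$$\mathcal T\rho(w)=\mathbb E[\rho(g)\,\mathrm{sgn}\langle w,g\rangle].$$
This is the hemispherical transform. It multiplies spherical harmonics of odd degree $j$ by a number of absolute value
$$\frac{\Gamma((k+1)/2)\,\Gamma(j/2)}{\pi\,\Gamma((j+k+1)/2)}\ge cj^{-(k+1)/2}.$$
See [16]; for $k=1$ this is the Fourier series of a square wave. By Hölder's inequality on the harmonic expansion, every smooth odd $F$ satisfies
$$\|\mathcal T^{-1}F\|_2\le C\|F\|_2^{3/4}\,\|(1-\Delta_{S^k})^{k+1}F\|_2^{1/4}.\tag{9}$$

**Prescribing correlations.** Let $U=\{w\in S^k:w_1>3/4\}$. Fix a smooth odd function $F_*$ with $|F_*|\le1$ that equals $1$ on $U$ and vanishes where $|w_1|\le1/2$.

Choose $M+1$ disjoint caps in $U$ of radius $\delta=cM^{-1/k}$. On them place smooth bumps $\phi_j\ge0$ with maximum $1$, whose derivatives of order $i\le2k+2$ are $O(\delta^{-i})$. Set
$$F_\theta(w)=\sum_{j=0}^M\theta_j\big(\phi_j(w)-\phi_j(-w)\big).$$
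The supports are disjoint, so
$$\|F_\theta\|_2\le C\delta^{k/2}\|\theta\|,\qquad\|(1-\Delta_{S^k})^{k+1}F_\theta\|_2\le C\delta^{k/2-2k-2}\|\theta\|.$$
By (9), $\|\mathcal T^{-1}F_\theta\|_2\le C\delta^{-1/2}\|\theta\|$. We can therefore choose a constant $c_*>0$ and $a=c\sqrt\delta\le c_*$ so that
$$\rho_*=2c_*\mathcal T^{-1}F_*,\qquad\rho_\theta=2a\mathcal T^{-1}F_\theta$$
satisfy $\|\rho_*\|_2\le1$ and $\|\rho_\theta\|_2\le\|\theta\|$.

**The model.** Let $P^\rho$ have density
$$\tfrac14\big[(\rho(g)+y)^2+1-\mathbb E\rho^2\big]$$
with respect to the law of $g$ and counting measure in $y$. For real $\rho$ with $\|\rho\|_2\le1$, this is a probability distribution with $\mathbb E[yf_w]=\mathcal T\rho(w)$. Set $P_\vartheta=(P^{\rho_*}+P^{\rho_\vartheta})/2$.

For real $\theta$ with $\|\theta\|\le1$, the correlation of $f_w$ is $c_*F_*(w)+aF_\theta(w)$. This proves (8). If $\theta_0\ge0$, its maximum on $U$ is $c_*+a\max_j\theta_j$, and outside $U$ it is at most $c_*$. This proves (M2).

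For (M1), write $\mathbb E\rho_\vartheta^2=\vartheta^{\top}\Sigma\vartheta$, where $\Sigma$ is real and $0\preceq\Sigma\preceq I$. Since $|\vartheta^\top(I-\Sigma)\vartheta|\le\vartheta^*(I-\Sigma)\vartheta$,
$$\|P^{\rho_\vartheta}\|\le\tfrac12\big(1+\vartheta^*\Sigma\vartheta+|1-\vartheta^\top\Sigma\vartheta|\big)\le\tfrac12\big(1+\|\vartheta\|^2+|1-\vartheta^\top\vartheta|\big).$$
For $\vartheta=\theta+\zeta$ with disjoint supports, the right side is at most $\chi(\theta)+\|\zeta\|^2\le\chi(\theta)e^{\|\zeta\|^2}$. Averaging with $P^{\rho_*}$ preserves this bound. ∎

### C.2 Proof of Theorem 5.1

**Parameters.** Let $D_0=\lfloor\sqrt{A/164}\rfloor\ge1$.

- If $k\le2$ or $\Lambda\le D_0$, take $D=\min\{D_0,\Lambda\}$ and $\delta=1/2$.
- Otherwise, take $D=\Lambda$ and $\delta=\frac12(D_0/\Lambda)^{2/k}$.

In the first case $q\le3n\ln n+1$. In the second, $q=\lceil3\ln n\rceil$ and $\delta\ge1/(2n)$. So in both cases, using (6),
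$$\bar r\le\sqrt\delta,\qquad(M+1)(2\delta)^k\le A/4,\qquad\sqrt\delta\,\gamma=\tilde\Omega(\Psi).\tag{10}$$

**The model.** Let $\mathcal V=\{\pm1\}^{M+1}$, and let $\mathcal F$ consist of the coordinate functions. Under $P_\vartheta$ the label is fair. Given $y$, the coordinates are independent with
$$\Pr[v_j=1\mid y]=\delta+y\sqrt\delta\,\vartheta_j.$$
For real $|\vartheta_j|\le\sqrt\delta$, this factor is a probability distribution. For complex $\vartheta_j$, Cauchy–Schwarz bounds its norm by
$$\big(1+|\vartheta_j|^2/(1-\delta)\big)^{1/2}\le e^{|\vartheta_j|^2}.$$
Also $\mathbb E[yv_j]=2\sqrt\delta\,\theta_j$. This is a type I model with slope $2\sqrt\delta$. Take $\pi_0,\pi_1$ from Lemma C.2.

**Two metadistributions.** Let $\mathcal X=\mathcal V^2$, let $h_1,h_2$ be the two projections, and let $v_*=(-1,\dots,-1)$. Under $Q_i$, with probability $1/2$ the task is drawn from $\pi_i$ and has inputs $(v,v_*)$. Otherwise it is drawn from $\pi_{1-i}$ and has inputs $(v_*,v)$. The labels are fair, so
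$$R_{Q_i}(h_1)=\frac12-\frac{\alpha_i}4,\qquad R_{Q_i}(h_2)=\frac12-\frac{\alpha_{1-i}}4.$$
For each $h$, the two excess errors sum to $|\alpha_0-\alpha_1|/4\ge\sqrt\delta\,\gamma/8$. Moreover $\|Q_0^{(n)}-Q_1^{(n)}\|\le5n^{-\Lambda}$. Lemma A.2 and (10) give the claimed lower bound on one of $Q_0',Q_1'$.

**Growth.** Under any task of $Q_i$ and either representation, a head predicts $+1$ with probability at most $2\delta$. If $2\delta s\le1$, then by (10) the expected number of labelings of $s$ points is at most
$$\sum_j\binom sj\min\{1,(M+1)(2\delta)^j\}\le\sum_{j\le k}\frac{s^k}{j!}+\frac A4\sum_{j>k}\frac{s^k(2\delta s)^{j-k}}{j!}\le\frac{eA}4s^k.$$
If $2\delta s>1$, it is at most $M+1\le As^k/4$. The tasks added by Lemma A.2 contribute at most $e^{-n}(M+1)\le1$. Since $eA/4+1\le A$, both $Q_i'$ satisfy Assumption 3.2. Finally, $k\le2$ gives $|\mathcal F|=M+1\le A/4$. ∎

### C.3 Proof of Theorem 5.4

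**Parameters.** Take $D=1$ if $k\le2$. Otherwise take $D=\min\{\Lambda,\lfloor(n\Lambda)^{1/3}\rfloor\}$. Then $D^3\le n\Lambda$, so $M\le nq$. Lemmas C.2 and C.3 give priors with
$$|\alpha_0-\alpha_1|=\tilde\Omega\big(D^{1/2-1/k}/\sqrt{n\Lambda}\big).\tag{11}$$
This is the claimed rate in each of the three cases. It remains to build metadistributions for which no linear map is good in both.

**Two metadistributions.** By padding with zeros, assume $d=k+1$. Fix a noise level $N$, and define two kinds of tasks.

- A *hard task of side 1* draws $(v,y)$ from a distribution of the model. It sets $x=(v,N\xi)$, where $\xi$ is an independent standard Gaussian.
- An *anchor task of side 1* is indexed by a uniformly random unit vector $\omega_*\perp e_{k+1}$. It draws a fair label and sets $x=y\omega_*+N\xi'$, where $\xi'$ is a standard Gaussian on $\omega_*^\perp$.

Tasks of side 2 are obtained by exchanging coordinates $1$ and $k+1$. Let $Q_i$ give weight $1/4$ to each of the four kinds. Its hard tasks come from $\pi_i$ on side 1 and from $\pi_{1-i}$ on side 2. Then $\|Q_0^{(n)}-Q_1^{(n)}\|\le5n^{-\Lambda}$ for every $N$.

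Write $\mathrm{Adv}_i=1-2R_{Q_i}$. Dropping coordinate $k+1$ gives advantage $1$ on the anchors of side 1 and mean advantage $\alpha_i$ on its hard tasks. Dropping coordinate $1$ does the same for side 2, with $\alpha_{1-i}$. Advantages are nonnegative, so
$$\sup_h\mathrm{Adv}_i(h)\ge(1+\max\{\alpha_0,\alpha_1\})/4.\tag{12}$$

**An arbitrary representation.** Let $u$ be a unit vector in the kernel of $h$. Every classifier $f\circ h$ is either constant or a halfspace with a unit normal $\omega\perp u$ and an offset $\omega_0$. Constant classifiers have zero correlation, by (8) for hard tasks and by fairness of the label for anchors. We record three facts. In them, $o(1)$ tends to zero as $N\to\infty$, uniformly in $h$.

(i) The advantage on a hard task is at most the advantage of the underlying distribution of $(v,y)$. Indeed, given $\xi$, the classifier is a halfspace in $v$.

(ii) If $|u_1|\ge0.99$, hard tasks of side 1 have advantage $o(1)$. In this case $|\omega_1|\le0.15$. Given $\xi$, the classifier is $f_w$ with $w$ proportional to
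$$(\omega_0+N\omega_{k+1}\xi,\ \omega_1,\dots,\omega_k).$$
By (8), its correlation vanishes unless this vector has norm at most $0.3$. That event requires $|\omega_{k+1}|\ge0.9$, and it then has probability $O(1/N)$.

(iii) If $|u_{k+1}|\le0.99$, anchors of side 1 have mean advantage $o(1)$. Given $y$, the variable $\langle\omega,x\rangle$ is Gaussian, with mean of absolute value at most $1$ and standard deviation at least $N|\langle u,\omega_*\rangle|$. The advantage is thus at most $\min\{1,1/(N|\langle u,\omega_*\rangle|)\}$. The projection of $u$ onto $e_{k+1}^\perp$ has norm at least $0.14$. Rotation invariance and dominated convergence now give the claim.

Facts (ii) and (iii) also hold for side 2, with the two coordinates exchanged. Hence
$$4\,\mathrm{Adv}_i(h)\le o(1)+\begin{cases}1+\alpha_i,&|u_{k+1}|\ge0.99,\\1+\alpha_{1-i},&|u_1|\ge0.99,\\\alpha_0+\alpha_1,&\text{otherwise.}\end{cases}$$
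Since $\alpha_0,\alpha_1\le1$, in every case
$$\mathrm{Adv}_0(h)+\mathrm{Adv}_1(h)\le(2+\alpha_0+\alpha_1)/4+o(1).$$
Comparing with (12) gives
$$\mathrm{exc}_{Q_0}(h)+\mathrm{exc}_{Q_1}(h)\ge|\alpha_0-\alpha_1|/8-o(1).$$
Choose $N$ so large that the right side is at least $|\alpha_0-\alpha_1|/16$. Lemma A.2 and (11) complete the proof. ∎
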